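# The Exact Cost of an Unknown Prior in the Infinite-armed Bernoulli Bandit, with and without a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bernoulli bandit with infinitely many arms, the best long-run failure rate can be attained without knowing the prior $F$. When the support of $F$ reaches 1, this says only that $n$ trials produce $o(n)$ failures. We compare the expected number of failures with the Bayes optimum instead, as $n\to\infty$ with $F$ fixed. The smallest factor that one strategy can guarantee for all priors without an atom at 1 is exactly $2$ when the horizon is also unknown, and exactly $1.47767\ldots$ when it is known. In both cases we find the exact trade-off between priors whose support reaches 1 and priors whose support does not. It follows that every strategy with the best long-run failure rate for all priors exceeds the Bayes optimum by an unbounded factor for some prior.

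*Keywords:* Bandit problem, Bernoulli arms, unknown prior, unknown horizon, competitive ratio

## 1. Introduction

Suppose that Bernoulli arms are in unlimited supply, and that their success probabilities $p_1,p_2,\ldots$ are drawn independently from a distribution $F$ on $[0,1]$. At each trial the player picks a new or a previously used arm and sees a success or a failure. Let $R_n(\pi,F)$ be the expected number of failures of a strategy $\pi$ in $n$ trials. The Bayes optimum $V_n(F)=\inf_\pi R_n(\pi,F)$ is available to a player who knows both $F$ and $n$. We call a strategy *prior-free* if it does not depend on $F$, and *horizon-free* if it does not depend on $n$. Strategies may randomize.

A player who does not know $F$ cannot tell whether arms much better than the present one are rare or absent. Further search is wasted in the second case, and giving up is costly in the first. In the routing application of Hung (2012), where arms are links and failures are lost packets, the question is how many more packets must be lost because the reliability of the links is unknown.

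Let $x^*=\inf\{t:F(t)=1\}$. Herschkorn et al. (1996) gave a prior-free strategy with $R_n/n\to1-x^*$. The main theorem of Hung (2012, Theorems 5 and 6) gives the same limit for his empirical non-recalling $m$-run strategy. For $x^*=1$ this criterion is weak. Under the uniform prior it is met by a strategy with about $n/\log n$ failures, whereas $V_n\sim\sqrt{2n}$ (Berry et al., 1997; Bonald and Proutière, 2013).

Sharper results assume that $F$ has a power tail at 1, with some index $\beta$. When the tail is known, Bonald and Proutière (2013) and Chan and Hu (2018) attain $V_n$ asymptotically. For unknown $F$ and known $n$, Chan and Hu proposed an empirical target. They analysed an idealized version in which the parameter of an arm is revealed at its first failure. That version loses a factor which increases from 1 to 2 with $\beta$, and no optimality is claimed for it.

We make no tail assumption. Let $\mathcal F_0$ be the class of priors with $x^*<1$, and $\mathcal F_1$ the class of priors with $x^*=1$ and no atom at 1. (With an atom at 1, $V_n$ is bounded; see Remark 1.) Define

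$$\rho_i(\pi)=\sup_{F\in\mathcal F_i}\ \limsup_{n\to\infty}\frac{R_n(\pi,F)}{V_n(F)},\qquad i=0,1 .$$

Put $\psi(s)=e^{-1-s}/s$, and let $s^*=0.47767\ldots$ solve $\psi(s)=s$. We prove the following for prior-free strategies.

- Among horizon-free strategies, the minimum of $\max(\rho_0,\rho_1)$ is $2$. Subject to $\rho_0\le1+s$, where $0<s\le1$, the minimum of $\rho_1$ is $1+1/s$.
- When $n$ is known, the minimum of $\max(\rho_0,\rho_1)$ is $1+s^*$. Subject to $\rho_0\le1+s$, where $0<s\le s^*$, the minimum of $\rho_1$ is $1+\psi(s)$.
- When $n$ is known, the limit $R_n/n\to1-x^*$ for all $F$ can be combined with $R_n=O(\omega_nV_n)$ for all $F$, for any prescribed $\omega_n\to\infty$. It cannot be combined with $R_n=O(V_n)$ for all $F$.

Several ingredients come from earlier work. Comparison with the best policy that knows the distribution is the prior-independent analysis of Hartline et al. (2024). The function $\psi$ and the constant $1+s^*$ were found by Guo et al. (2026) for repeated attempts at a task with an unknown chance of success and a known cost of giving up. That problem corresponds to a search with two possible values, observed without noise, and our lower bound adapts their use of Jensen's inequality. Hiding rare good arms is also the idea behind the impossibility result of de Heide et al. (2021). Balancing two kinds of cost is classical in ski rental (Karlin et al., 1988). Our stopping rule with $s=1$ is an implementable form of the idealized rule of Chan and Hu.

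Section 2 bounds $V_n$ from below. Section 3 constructs the strategies and proves that they are optimal. Section 4 evaluates the known-horizon strategy on beta priors, and Section 5 concludes.

## 2. A Benchmark for Known Priors

### 2.1. Preliminaries

Write $\mu_i=1-p_i$ for the failure probabilities, $G$ for their distribution, and $\mu^*=1-x^*$. We use $F$ and $G$ interchangeably as arguments of $R_n$ and $V_n$. Clearly $V_n\ge n\mu^*$. Until Remark 1 we assume $F\in\mathcal F_0\cup\mathcal F_1$, so that $\mu_i>0$ almost surely. Arms are numbered in order of first use, and $K_m$ is the number of arms used in the first $m$ trials. The letter $C$ denotes constants that do not depend on $n$ or on running indices.

A *run* is a sequence of trials on one arm up to and including its next failure. It costs exactly one failure. Its length $T$ is geometric with mean $1/\mu$, and $P(T<\lambda)\le\lambda\mu$. The following bound is standard (see Janson, 2018).

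**Lemma 1.** *Let $A$ be the average length of $L$ runs on an arm with failure probability $\mu$. Then $P(\mu A\ge x)\le e^{-L(x-1-\ln x)}$ for $x\ge1$, and*

$$P(|\mu A-1|>\eta)\le2e^{-L\eta^2/4},\qquad 0<\eta\le1 .$$

*Proof.* For $u<\mu$ we have $Ee^{uT}=\mu/(e^{-u}-1+\mu)\le(1-u/\mu)^{-1}$. Chernoff's bound with $u=\mu(1-1/x)$ gives the first claim. It gives the same bound for $P(\mu A\le x)$ when $0<x\le1$. Finally, $x-1-\ln x\ge(x-1)^2/4$ on $(0,2]$. ∎

For $F\in\mathcal F_1$, put $Y_i=n\mu_i$ and define $z=z_n$ by

$$E(z-Y_1)_+=1 .$$

This is the reservation value of Weitzman (1979), and $\zeta=z/n$ is the target of Chan and Hu (2018). Let $g=P(Y_1\le z)$ and $\sigma=\min\{i:Y_i\le z\}$. Then

$$E\sigma=1/g,\qquad EY_\sigma=z-1/g,\qquad 1\le1/g\le z. \tag{1}$$

Since $E(\zeta-\mu_1)_+=1/n$ and $0$ lies in the support of $G$, we have $\zeta\to0$. Hence $g\to0$, $z\to\infty$, and $\sigma\to\infty$ in probability.

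For nonnegative random variables, write $X_n\lesssim W_n$ if $P\{X_n\le(1+\varepsilon)W_n\}\to1$ for every $\varepsilon>0$. If also $X_n/z_n$ is bounded in $L^2$ and $EW_n=O(z_n)$, the Cauchy–Schwarz inequality gives

$$EX_n\le EW_n+o(z_n). \tag{2}$$

### 2.2. A Lower Bound for the Bayes Optimum

For power tails the next bound is due to Bonald and Proutière (2013) and Chan and Hu (2018). We need it without regularity assumptions.

**Theorem 1.** *If $F\in\mathcal F_1$, then $V_n(F)\ge(1-o(1))z_n$.*

*Proof.* Consider first one arm with $\mu\sim G$ and first run $T$. Let $N\in\{1,\ldots,n\}$ be a non-randomized stopping time for its outcomes. We claim that

$$E[(\mu-\zeta)N]\ge-\varepsilon_n, \tag{3}$$

where $\varepsilon_n\to0$ does not depend on $N$. Let $m$ be the value of $N$ on the all-success sequence. Then $N\ge\min(T,m)$, and $N=m$ when $T>m$. Put $\ell=\lceil\zeta^{-1/2}\rceil$.

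If $m\ge\ell$, then $E[(\zeta-\mu)_+N]\le nE(\zeta-\mu)_+=1$, while

$$E[(\mu-\zeta)_+N]\ge E\big[(1-\zeta/\mu)_+\{1-(1-\mu)^\ell\}\big]\to1$$

by dominated convergence. If $m<\ell$, then $E[N\mid\mu]\le m+nm\zeta$ for $\mu\le\zeta$. Hence $E[(\zeta-\mu)_+N]\le m/n+m\zeta\le2\zeta^{1/2}$. This proves (3).

Now take any strategy, and let $N_i$ be the number of trials on arm $i$. Condition on the randomization of the strategy and on the outcome sequences of all other arms. Whether arm $i$ is used is then determined, and if it is used, $N_i$ is a stopping time as above. Therefore

$$R_n-z=\sum_iE[(\mu_i-\zeta)N_i]\ge-\varepsilon_nEK_n .$$

Counting only the first trial on each arm gives $R_n\ge E\mu_1\cdot EK_n$. Thus $R_n(1+\varepsilon_n/E\mu_1)\ge z$. ∎

## 3. Optimal Strategies for Unknown Priors

### 3.1. The Champion Search

Both strategies use one search procedure, which depends on neither $F$ nor $n$. For $F\in\mathcal F_1$ it spends only $1+o(1)$ failures per arm, yet it keeps track of a nearly best arm. Screening on the first run goes back to Berry et al. (1997) and Bonald and Proutière (2013). Elimination tournaments with increasing sample sizes appear in Feige et al. (1994) and Even-Dar et al. (2006). Ties are always broken by arm index.

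• *The knockout of level $h$* ($h\ge32$ an integer): In round $r=1,2,\ldots$, pair the remaining arms, with one bye if needed. Each paired arm plays $h^3r^5$ new runs, and the arm with the larger average length advances. Stop when one arm remains.

**Lemma 2.** *A knockout among $N$ arms costs at most $Ch^3N$ failures. With probability at least $1-16/h$, the failure probability of the winner is at most $e^{5/h}$ times the smallest of the $N$ failure probabilities.*

*Proof.* If round $r$ takes place, it involves at most $\lceil N2^{1-r}\rceil\le N2^{2-r}$ arms. This gives the cost.

In round $r$ consider the match, if any, of the best remaining arm, and put $\eta=1/(hr^2)$. By Lemma 1, both averages have relative error at most $\eta$, except with probability $4e^{-hr/4}$. The smallest remaining failure probability then grows by a factor of at most $(1+\eta)/(1-\eta)\le e^{3\eta}$. Now use $3\sum r^{-2}<5$ and $\sum4e^{-hr/4}\le16/h$. ∎

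• *The champion search:* Put $A_0=1$. Stage $j=1,2,\ldots$ has three steps.

1. *Screen.* Play one run on each of $j^5$ new arms. An arm passes if its run has length at least $A_{j-1}^{1/2}$. Let $N_j$ be the number that pass.
2. *Knockout.* If $N_j\ge1$, hold a knockout among these arms, of level
$$h_j=\max\{32,\lfloor(j^5/(N_j+1))^{1/6}\rfloor\}.$$
3. *Final.* The contestants are the previous champion (if $j>1$), the knockout winner (if any), and the first new arm of the stage. Each plays $j^4$ new runs. The one with the largest average length is the new champion, and $A_j$ is its average.

Let $\nu_j$ be the failure probability of the champion of stage $j$, and $B_j$ the number of failures in that stage. Put $S_j=\sum_{i\le j}B_i$ and $k_j=\sum_{i\le j}i^5$. By Lemma 2,

$$j^5\le B_j\le j^5+C(j^5N_j)^{1/2}+3j^4\le Cj^5 . \tag{4}$$

In particular $j^6/6\le k_j\le S_j\le Cj^6$ and $S_{j+1}/S_j\le1+C/j$.

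Call final $j$ *accurate* if the average of each contestant has relative error at most $j^{-3/2}$. By Lemma 1 this fails with probability at most $6e^{-j/4}$. Let $D_i$ be the event that all finals $j\ge i$ are accurate, so that $P(D_i^c)\le Ce^{-i/4}$. An accurate final $j\ge2$ loses a factor of at most $\exp(3j^{-3/2})$, and $\sum_{l\ge j}l^{-3/2}\le3/\sqrt j$. Hence, on $D_j$ with $j\ge2$,

$$\sup_{l\ge j}\nu_l\le e^{9/\sqrt j}\mu\quad\text{whenever final $j$ has a contestant with failure probability $\mu$.} \tag{5}$$

**Lemma 3.** *Almost surely, $\nu_jA_j\to1$ and $\nu_j\to\mu^*$. All moments of $\Xi=\sup_j\nu_jA_j$ are finite. If $F\in\mathcal F_1$, then also $h_j\to\infty$ and $S_j/k_j\to1$ almost surely.*

*Proof.* Almost surely some $D_i$ occurs, so $\nu_jA_j\to1$. The first arms of the stages are independent with law $G$. For each $\varepsilon>0$, infinitely many of them therefore have $\mu<\mu^*+\varepsilon$, and (5) gives $\nu_j\to\mu^*$. Lemma 1 gives $P(\Xi>x)\le3\sum_j\exp\{-j^4(x-1-\ln x)\}$, which decays exponentially in $x$.

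If $\mu^*=0$, then $A_j\to\infty$. For a fixed integer $\lambda$, the fraction of first runs in stage $j$ with length at least $\lambda$ converges almost surely to $P(T\ge\lambda)$, by Hoeffding's inequality and the Borel–Cantelli lemma. Here $T$ is the first run of a random arm, so $P(T\ge\lambda)\to0$ as $\lambda\to\infty$. Hence $N_j/j^5\to0$. The remaining claims follow from the definition of $h_j$ and from (4). ∎

We shall often use the fact that a sequence which converges almost surely also converges in probability along any random indices that tend to infinity in probability.

**Lemma 4.** *Let $F\in\mathcal F_1$. Let $\sigma_n$ be finite indices determined by $(\mu_i)_{i\ge1}$, with $\sigma_n\to\infty$ in probability. If $J$ is the stage in which arm $\sigma_n$ is screened, then*

$$S_J\lesssim\sigma_n\qquad\text{and}\qquad\sup_{l\ge J}\nu_l\lesssim\mu_{\sigma_n}.$$

*Proof.* We have $J\to\infty$ in probability and $k_{J-1}<\sigma_n$. Lemma 3 then gives the first claim.

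Given all the $\mu_i$, the stage $J$ is fixed and the runs are independent geometric variables. We may ignore the event $J=1$. Each of the following events has probability tending to zero.

(a) $\mu_{\sigma_n}<\nu_{J-1}$ and arm $\sigma_n$ fails the screen. The probability is at most $E\min(1,\nu_{J-1}A_{J-1}^{1/2})$, and $\nu_jA_j^{1/2}\to0$ almost surely.

(b) The knockout of stage $J$ violates the conclusion of Lemma 2. The probability is at most $E(16/h_J)$.

(c) $D_J$ fails.

Outside these events, either the previous champion or the knockout winner enters final $J$ with failure probability at most $e^{5/h_J}\mu_{\sigma_n}$. Apply (5). ∎

The next lemma supplies uniform integrability.

**Lemma 5.** *Let $F\in\mathcal F_1$ and $C_0=8e^9$. Let $H_n$ be the least $j\ge2$ such that $D_j$ occurs and $\sup_{l\ge j}\nu_l\le C_0\zeta$. For every $p\ge1$, the variables $H_n^6/z_n$ are bounded in $L^p$ as $n\to\infty$.*

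*Proof.* Take $n$ so large that $\zeta\le1$. Call stage $j$ *lucky* if $A_{j-1}\ge1/(4\zeta)$, or if its knockout winner has $\mu\le2\zeta$.

Condition on the earlier stages, and suppose that $A_{j-1}<1/(4\zeta)$. By (1), some new arm has $\mu\le\zeta$ with probability $1-(1-g)^{j^5}\ge\frac12\min(1,j^5/z)$. The first such arm passes the screen with probability at least $1-\sqrt\zeta/2\ge\frac12$. By Lemma 2, the winner then has $\mu\le2\zeta$ with probability at least $\frac12$. So stage $j$ is always lucky with conditional probability at least $\frac18\min(1,j^5/z)$.

Let $i\ge2$. Suppose that $D_i$ occurs and that some stage $j\in(i,2i]$ is lucky. If $A_{j-1}\ge1/(4\zeta)$, then $\nu_{j-1}\le2/A_{j-1}\le8\zeta$. In either case, then, final $j$ has a contestant with $\mu\le8\zeta$, and (5) gives $H_n\le2i$. Thus

$$P(H_n>2i)\le Ce^{-i/4}+\exp\{-\tfrac18\min(i,i^6/z)\}.$$

Since $z\ge1$, this is at most $C\exp\{-\frac18(i^6/z)^{1/6}\}$ whenever $i^6\ge z$. ∎

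### 3.2. Unknown Horizon

• *The $s$-balanced strategy* ($0<s\le1$): Run the champion search. After stage $j$, play the champion for $\lceil B_j/s\rceil$ extra runs before starting stage $j+1$. The search ignores the extra runs.

**Theorem 2.** *The $s$-balanced strategy is prior-free and horizon-free, and it satisfies $\rho_0\le1+s$ and $\rho_1\le1+1/s$.*

*Proof.* Count the extra runs as part of their stage, and let $U$ be the stage that contains trial $n$. Then $U\to\infty$ almost surely. The number $X_n$ of failures in $n$ trials satisfies

$$X_n\le(1+1/s)S_U+U=(1+1/s+o(1))S_{U-1}. \tag{6}$$

By Lemma 1, the extra runs of stage $j$ have total length at least $(1-j^{-3/2})B_j/(s\nu_j)$, except with probability $2e^{-j^2/(4s)}$. Let $H'$ be the least index $\ge2$ from which this bound always holds. It does not depend on $n$, and all its moments are finite. The extra runs of the stages before $U$ take fewer than $n$ trials in total. Hence

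$$S_{U-1}\le S_{i-1}+\frac{sn\,\sup_{l\ge i}\nu_l}{1-i^{-3/2}}\qquad\text{for every }i\ge H'. \tag{7}$$

Let $F\in\mathcal F_0$. Divide (7) by $n$, let $n\to\infty$, and then let $i\to\infty$. By (6) and Lemma 3, $\limsup X_n/n\le(1+s)\mu^*$ almost surely. Since $X_n\le n$ and $V_n\ge n\mu^*$, Fatou's lemma gives $\rho_0\le1+s$.

Let $F\in\mathcal F_1$. Taking $i=\max(H_n,H')$ in (7) gives $X_n\le C(H_n^6+H'^6+z)$. So $X_n/z$ is bounded in $L^2$ by Lemma 5. Next take $i=J$, the stage of arm $\sigma$, which is at least $H'$ with probability tending to one. Lemma 4 and (6) give

$$X_n\lesssim(1+1/s)(\sigma+sY_\sigma).$$

By (1), $E(\sigma+sY_\sigma)=1/g+s(z-1/g)\le z$. Therefore (2) gives $R_n\le(1+1/s+o(1))z$, and Theorem 1 completes the proof. ∎

Since $s$ can be arbitrarily small, Theorem 2 also recovers the known relation

$$V_n(F)\sim n\mu^*,\qquad F\in\mathcal F_0. \tag{8}$$

### 3.3. Known Horizon

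• *The $s$-stopping strategy* ($0<s\le1$): Run the champion search until the first stage $U$ with $S_U\ge sn/A_U$. Play the champion of that stage on all remaining trials. If trial $n$ is reached earlier, the game simply ends there.

**Theorem 3.** *The $s$-stopping strategy is prior-free, and it satisfies $\rho_0\le1+s$ and $\rho_1\le1+\max\{s,\psi(s)\}$.*

*Proof.* Define $U$ by letting the search continue past trial $n$ if necessary. Then

$$R_n\le EX_n,\qquad\text{where now } X_n=S_U+n\nu_U .$$

The search does not depend on $n$, and each $S_jA_j$ is finite, so $U\to\infty$ almost surely. If $U>1$, then

$$S_{U-1}<sn/A_{U-1}\le sn . \tag{9}$$

In particular $S_U\le C(1+sn)$. For $F\in\mathcal F_0$, Lemma 3 and (9) give $\limsup X_n/n\le(1+s)\mu^*$ almost surely. As $X_n/n$ is bounded, $\rho_0\le1+s$.

Now let $F\in\mathcal F_1$. For $j\ge H_n$ we have $n/A_j\le2n\nu_j\le2C_0z$. Since $S_j\ge j^6/6$, it follows that $U\le H_n+Cz^{1/6}$. The stopping condition gives $n\nu_U\le\Xi S_U/s$. By Lemmas 3 and 5 and the Cauchy–Schwarz inequality,

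$$\|X_n\|_2\le Cz/s\quad\text{for large $n$, with $C$ independent of $s\in(0,1]$.} \tag{10}$$

Let $\tau=k_U$ be the number of arms screened, and let $J$ be the stage of arm $\sigma$. There are two cases.

If $\sigma\le\tau$, then $J\le U$, and Lemma 4 gives $n\nu_U\lesssim Y_\sigma$. When $U=J$ we have $S_U\lesssim\sigma$. When $U>J$, Lemmas 3 and 4 and (9) give $S_U\lesssim sY_\sigma$.

If $\sigma>\tau$, Lemma 3 and the stopping condition give $S_U\lesssim\tau$ and $n\nu_U\lesssim\tau/s$.

Thus $X_n\lesssim W$, where

$$W=\{\sigma+(1+s)Y_\sigma\}\mathbf 1_{\{\sigma\le\tau\}}+(1+1/s)\,\tau\,\mathbf 1_{\{\sigma>\tau\}} .$$

Consider the filtration whose $k$th term is generated by the parameters and run sequences of arms $1,\ldots,k$. The variable $\tau$ is a bounded stopping time for it. Later arms are independent of the past, so (1) gives $E[\sigma+Y_\sigma;\sigma>\tau]=E[\tau+z;\sigma>\tau]$. Using $E(\sigma+Y_\sigma)=z$, we obtain

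$$EW\le z+s(z-1/g)+E[\tau/s-z;\ \sigma>\tau].$$

For large $n$ we have $g<1$, and $(1-g)^{-k}\mathbf 1_{\{\sigma>k\}}$ is a martingale. Hence $E[(1-g)^{-\tau};\sigma>\tau]=1$. The last expectation in the bound for $EW$ is therefore at most

$$\sup_{x\ge0}(x/s-z)_+e^{-gx}=\frac{e^{-1-sgz}}{sg}\le\frac{\psi(s)}g,$$

because $gz\ge1$. Consequently

$$EW\le z+s(z-1/g)+\psi(s)/g\le(1+\max\{s,\psi(s)\})\,z .$$

Apply (2), (10) and Theorem 1. ∎

**Remark 1.** Suppose that $F$ has an atom at 1. The first run on a perfect arm never ends, so changing arms at each failure shows that $V_n$ is bounded. The search meets a perfect arm in a stage $J$ with a geometric tail, after at most $CJ^6$ failures. The $s$-balanced strategy thus has bounded $R_n$. So does the $s$-stopping strategy, since an earlier stop adds at most $C\Xi J^6/s$ to the conditional expected cost. Here $\Xi$ is taken over completed stages and has the same tail bound as before. In both cases $R_n=O(1/s)$.

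Letting $s$ decrease with $n$ recovers the full conclusion of Hung's theorem, together with a rate.

**Corollary 1.** *For every sequence $\omega_n\to\infty$ there is a prior-free strategy, using $n$, such that for every $F$,*

$$R_n/n\to1-x^*\qquad\text{and}\qquad R_n=O(\omega_nV_n).$$

*Proof.* Assume $\omega_n\ge1$, and use the stopping strategy with $s=s_n=1/\min(\omega_n,\sqrt n)$. Let $F\in\mathcal F_0\cup\mathcal F_1$. Since $s_nn\to\infty$, we still have $U\to\infty$ almost surely. Since $s_n\to0$, (9) gives $S_U=o(n)$. So $R_n/n\to\mu^*$ by Lemma 3. The second claim follows from this for $\mathcal F_0$, and from (10) and Theorem 1 for $\mathcal F_1$.

If $F$ has an atom at 1, use Remark 1 and $V_n\ge E\mu_1$. The case $E\mu_1=0$ is trivial. ∎

### 3.4. Optimality of the Two Strategies

Fix a prior-free strategy $\pi$. Put $\varphi(s)=1/s$ if $\pi$ is horizon-free, and $\varphi(s)=\psi(s)$ otherwise. We first show that $\pi$ does badly either for a given prior or for a small perturbation of it.

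**Lemma 6.** *Let $G$ have finite support in $(0,1)$, with smallest point $b$ and mean $b+d$. For each $s>0$, at least one of the following holds.*

(A) $\limsup_nR_n(\pi,G)/V_n(G)\ge1+ds$.

(B) *For every $\rho<d+\varphi(s)$ there are $q_n\to0$ such that $G_n=(1-q_n)G+q_n\delta_{1/n^2}$ satisfies $R_n(\pi,G_n)>\rho V_n(G_n)$ for all large $n$.*

*Proof.* All expectations refer to play under $G$. Every trial fails with conditional probability at least $b$, and a first trial on an arm fails with conditional probability $b+d$. So $R_n(\pi,G)\ge nb+d\,EK_n$. If $EK_n>snb$ infinitely often, (8) gives (A). Assume therefore that $EK_n\le snb$ for all $n\ge n_0$.

Write $q=q_n$. Construct $G_n$ by marking each arm independently with probability $q$, and replacing each marked arm by one with $\mu=1/n^2$. Consider the strategy that changes arms at every failure. It has fewer than $1/q$ expected failures before the first marked arm. That arm fails within $n$ trials with probability at most $1/n$. Hence

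$$qV_n(G_n)\le1+q. \tag{11}$$

The plays of $\pi$ under $G$ and $G_n$ agree through trial $m$ if none of the first $K_m$ arms is marked. Given the play under $G$, this has probability $(1-q)^{K_m}$. Put $P_m=E(1-q)^{K_m}$. It is nonincreasing in $m$, and $P_m\ge(1-q)^{EK_m}$ by Jensen's inequality. Since $K_m$ is fixed before the outcome of trial $m$ is seen,

$$R_n(\pi,G_n)\ge b\sum_{m=1}^nP_m+d\,E\sum_{k=1}^{K_n}(1-q)^k\ge b\sum_{m=1}^nP_m+\frac{d(1-q)}q-\frac{P_n}q . \tag{12}$$

For a general strategy take $q=(1+1/s)/(nb)$, and use $P_m\ge P_n$. Then

$$qR_n(\pi,G_n)\ge d(1-q)+s^{-1}(1-q)^{snb}\to d+\psi(s).$$

For a horizon-free strategy, the bound $EK_m\le smb$ holds for all $m\ge n_0$ within the same play. Take $q=M/(nb)$ with $M\ge2$. The terms with $m>n/2$ in the last sum of (12) contribute at least $nbP_n/2\ge P_n/q$. Hence

$$qR_n(\pi,G_n)\ge d(1-q)+qb\sum_{n_0\le m\le n/2}(1-q)^{smb}\to d+\frac{1-e^{-sM/2}}s ,$$

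and $M$ can be arbitrarily large. In both cases (11) gives (B). ∎

The perturbed priors depend on $n$. A category argument turns them into one fixed prior.

**Theorem 4.** *Let $\pi$ be prior-free, and let $s>0$.*

(i) $\rho_1(\pi)\ge1+\min\{s,\varphi(s)\}$.

(ii) *If $\rho_0(\pi)\le1+s$, then $\rho_1(\pi)\ge1+\varphi(s)$.*

(iii) *If $R_n(\pi,F)/n\to1-x^*$ for every $F\in\mathcal F_0$, then $\limsup_nR_n(\pi,F)/V_n(F)=\infty$ for some $F\in\mathcal F_1$.*

*Proof.* Fix $\eta\in(0,1/4)$. Let $\mathcal P$ be the set of distributions $G$ on the countable set $\{1-\eta\}\cup\{1/m:m\ge2\}$ with $G(\{1-\eta\})\ge1-\eta$. It is a complete metric space under total variation.

Let $\mathcal G$ consist of the finitely supported $G\in\mathcal P$ with $G(\{1-\eta\})>1-\eta$ and $b\le\eta$. This set is dense in $\mathcal P$. Its members belong to $\mathcal F_0$ and have $d\ge(1-\eta)^2-\eta\ge1-3\eta$. For $G\in\mathcal G$, the priors $G_n$ of Lemma 6 eventually lie in $\mathcal P$ and converge to $G$.

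At most $n$ arms are used in $n$ trials. So $R_n(\pi,\cdot)$ and $V_n(\cdot)$ are $n^2$-Lipschitz in total variation, and the sets

$$\mathcal U(\rho,N)=\{G\in\mathcal P:\ R_n(\pi,G)>\rho V_n(G)\text{ for some }n\ge N\}$$

are open. The sets $\{G\in\mathcal P:G((0,1/m))>0\}$ are open and dense, and every prior in their intersection belongs to $\mathcal F_1$. By Baire's theorem, if $\mathcal U(\rho,N)$ is dense for every $N$, then some $F\in\mathcal F_1$ has $\limsup R_n/V_n\ge\rho$.

(i) Let $\rho<\min\{1+(1-3\eta)s,\ 1-3\eta+\varphi(s)\}$. By Lemma 6, each $G\in\mathcal G$ either lies in $\mathcal U(\rho,N)$ or is a limit of its members. So $\mathcal U(\rho,N)$ is dense and $\rho_1\ge\rho$. Let $\eta\to0$.

(ii) Take $s'>s$, and $\eta$ so small that $(1-3\eta)s'>s$. Alternative (A) with parameter $s'$ is then impossible on $\mathcal G$. So (B) holds throughout $\mathcal G$, and $\rho_1\ge1-3\eta+\varphi(s')$. Let $\eta\to0$ and then $s'\downarrow s$.

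(iii) Now (A) is impossible on $\mathcal G$ for every $s>0$, and $\varphi(s)\to\infty$ as $s\to0$. Hence $\mathcal U(\rho,N)$ is dense for all positive integers $\rho$ and $N$. Apply Baire's theorem to all these sets at once. ∎

Theorems 2–4 together give the exact constants.

**Theorem 5.** *The following hold for prior-free strategies.*

(i) *Among horizon-free strategies, the minimum of $\max(\rho_0,\rho_1)$ is $2$, attained by the $1$-balanced strategy. For $0<s\le1$, the minimum of $\rho_1$ subject to $\rho_0\le1+s$ is $1+1/s$, attained by the $s$-balanced strategy.*

(ii) *Among strategies that may use $n$, the minimum of $\max(\rho_0,\rho_1)$ is $1+s^*=1.47767\ldots$, attained by the $s^*$-stopping strategy. For $0<s\le s^*$, the minimum of $\rho_1$ subject to $\rho_0\le1+s$ is $1+\psi(s)$, attained by the $s$-stopping strategy.*

*The values $2$ and $1+s^*$ are also the minima of $\rho_1$ alone.*

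*Proof.* The upper bounds are Theorems 2 and 3, since $\psi(s)\ge s$ for $s\le s^*$. The lower bounds are Theorem 4(i), with $s=1$ and $s=s^*$ respectively, and Theorem 4(ii). ∎

## 4. Performance Assessment

The constants of Theorem 5 describe the worst prior. For power tails the stopping strategy does considerably better. The beta$(a,\beta)$ prior has such a tail, with index $\beta$.

**Proposition 1.** *Suppose that $P(\mu_1\le x)\sim\alpha x^\beta$ as $x\to0$, with $\alpha,\beta>0$, and put $\gamma=1/(\beta+1)$. The $s$-stopping strategy satisfies*

$$\limsup_{n\to\infty}\frac{R_n}{V_n}\le(s+1-\gamma^2)\,(\gamma/s)^\gamma\,\Gamma(1+\gamma).$$

*Proof.* The definition of $z$ gives $zP(Y_1\le yz)\to(\beta+1)y^\beta$. So the points $(i/z,Y_i/z)$ converge to a Poisson process with intensity $dx\,d\{(\beta+1)y^\beta\}$.

For $t>0$, let $M_k=\min_{i\le k}Y_i$ and $\tau_t=\min\{k:k\ge tM_k\}$, and let $\sigma_t\le\tau_t$ be the first index attaining $M_{\tau_t}$. In the Poisson process, $\max(x/t,y)$ is minimized at an almost surely unique point $(x_0,y_0)$. Call the minimum $Q$. By continuous mapping,

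$$(\tau_t,\sigma_t,M_{\tau_t})/z\ \Rightarrow\ (tQ,x_0,y_0).$$

We have $P(Q>u)=\exp\{-t(\beta+1)u^{\beta+1}\}$, so $EQ=m(t):=(\gamma/t)^\gamma\Gamma(1+\gamma)$. Given $Q=u$, with probability $1-\gamma$ we have $y_0=u$. Otherwise $x_0=tu$, and $y_0$ has conditional mean $(1-\gamma)u$. Thus $Ey_0=(1-\gamma^2)m(t)$.

Use the notation of the proof of Theorem 3, and apply Lemma 4 to $\sigma_s$. If $U$ does not exceed the stage of $\sigma_s$, then $S_U\lesssim\sigma_s\le\tau_s$. Otherwise (9) gives $S_U\lesssim sM_{\tau_s}\le\tau_s$.

Next fix $t<s$. Since $M_\tau\le n\nu_U\lesssim\tau/s$, we have $\tau\ge\tau_t\ge\sigma_t$ with probability tending to one. Lemma 4 applied to $\sigma_t$ gives $n\nu_U\lesssim M_{\tau_t}$.

Hence $X_n\lesssim\tau_s+M_{\tau_t}$. Truncation and the $L^2$ bound (10) yield $\limsup EX_n/z\le s\,m(s)+(1-\gamma^2)m(t)$. Let $t\uparrow s$ and use Theorem 1. ∎

**Table 1.** The bound of Proposition 1, rounded to two decimals.

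| Prior | $\beta$ | $s=1$ | $s=s^*$ |
|---|---|---|---|
| beta(0.5, 0.5) | 0.5 | 1.07 | 1.16 |
| beta(1, 1), beta(2, 1) | 1 | 1.10 | 1.11 |
| beta(1, 2), beta(2, 2) | 2 | 1.17 | 1.08 |
| beta(1, 3) | 3 | 1.24 | 1.09 |
| beta(1, 10) | 10 | 1.53 | 1.21 |

The first three rows contain the five priors simulated by Hung (2012). For $\beta=1,2,3,10$, the column $s=1$ agrees with the values that Chan and Hu (2018) report for their idealized rule. Here they are achieved from observed successes and failures alone. The choice $s=s^*$ gives a larger bound in the first two rows and a smaller one in the other three.

## 5. Concluding Remarks

Over priors without an atom at 1, not knowing the prior costs a worst-case factor of exactly $1.47767\ldots$ in expected failures. Not knowing the horizon either raises the factor to exactly $2$. Theorem 4(iii) shows that insisting on the best long-run failure rate for every prior, as in Herschkorn et al. (1996) and Hung (2012), rules out any constant factor. Corollary 1 shows that, with a known horizon, an arbitrarily slowly growing factor is enough.

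These results are asymptotic with $F$ fixed, and we claim no convergence rate that is uniform in $F$. The constants in the champion search were chosen to keep the proofs short, and no finite-sample advantage is claimed. For $x^*<1$ the results concern total failures, not the smaller quantity $R_n-n(1-x^*)$.
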